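\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\mathrm{x}}
\newcommand{\seeapp}[1]{\begin{proof}See Appendix~\ref{#1}.\end{proof}}

\title{Total Turning and the Robustness Limit of\\ Reactive Navigation in Grid Mazes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reactive feedback steers a mobile robot using only its current state and what it currently senses. We determine, up to absolute constants, how large a disturbance such feedback can tolerate in unknown planar grid mazes. Inputs are bounded, and disturbances are worst-case and measured by their integral over unit time windows. Over all mazes whose walls have total turning at most $\Theta$, the best disturbance margin is of order $1/\Theta$ for a fully actuated point robot and of order $1/\sqrt{\Theta}$ for a kinematic unicycle. Smooth feedback laws, designed for the given $\Theta$, attain these margins from a fixed fraction of the states over every grid cell. Above these margins, every locally Lipschitz feedback with a finite sensing range fails from an entire cell of some maze, even with exact global positioning. This limit follows from a sharp form of Budach's theorem on automata in labyrinths: for a deterministic automaton that knows its own coordinates and those of the goal, order $\Theta$ states are necessary and sufficient.
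\end{abstract}

\section{Introduction}

Mobile robots often have to reach a known destination through unknown surroundings. The simplest controllers for this task are reactive: they keep no map and no memory. Their convergence is usually proved for restricted obstacle shapes. It is therefore natural to ask which geometric property of an environment limits reactive control when the robot's motion is not exact.

In this paper, we answer this question for planar grid mazes. The relevant property is the total turning of the walls. A robot needs a number of distinguishable states proportional to the total turning, and that number also suffices. A memoryless robot has to find these states in its own pose. A fully actuated robot can use only its distance to the wall, whereas a unicycle can also use its heading. As a result, the unicycle tolerates much larger disturbances when the total turning is large.

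\subsection{Motivation and Relevant Literature}

Tarshahani, \.{I}\c{s}leyen and Arslan \cite{tia} compute the total turning of a unicycle under a standard controller and use it to bound the space that the motion occupies. Their robot follows a given path, and they name sensor-based navigation in unknown environments as the next step. We show that total turning, now measured along the walls, determines how robustly reactive feedback can take that step in static mazes.

With a map, navigation functions give almost global convergence \cite{kr}. Without one, reactive laws are available for sufficiently round convex obstacles \cite{ak} and for nonconvex obstacles from a known catalogue \cite{vas}. Methods for general shapes store an unbounded quantity. Bug algorithms \cite{ls} and their hybrid feedback versions \cite{spt} store the place where an obstacle was met. The Pledge algorithm \cite{ad} and the maze navigation law of \cite{mhs} store an accumulated angle. The error tolerance of the Pledge algorithm is studied in \cite{kl}. These works analyze particular controllers. The known general obstructions are topological \cite{kr,smtt}. They concern initial states on or near the set that separates two ways around an obstacle, and do not exclude robust convergence from the remaining states.

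In automata theory, Budach \cite{budach} proved that no finite automaton searches all planar mazes, while Blum and Kozen \cite{bk} showed that one counter suffices. Later trap constructions are described in \cite{rollik,hem}, and memory bounds for general graphs in \cite{frai}. The automata in these impossibility results do not know where they are. A feedback controller, in contrast, normally knows its position relative to the goal and may depend on it arbitrarily. To our knowledge, neither a trap theorem for such automata in grid mazes nor a tight state bound in terms of total turning has been given before.

\subsection{Contributions and Organization of the Paper}

In Section~\ref{sec.model}, we define the models and state our two results: the optimal order of the disturbance margin for both robots (Theorem~\ref{thm.margin}) and the optimal order of the number of automaton states (Theorem~\ref{thm.states}). In Section~\ref{sec.trap}, we construct traps whose total turning is linear in the number of states. The construction does not rely on Budach's theorem. In Section~\ref{sec.control}, we design matching smooth feedback laws. Section~\ref{sec.end} discusses limitations, and the proofs are in the appendix.

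Several ingredients are borrowed. Ramsey's theorem is used to remove identifiers in distributed computing \cite{ns}. Passing to maps of minimum rank is standard for finite semigroups, and chaining barriers is standard for traps \cite{rollik,hem}. Our counting rule adapts the Pledge algorithm \cite{ad}, and our feedback composes path-following laws \cite{samson} as funnels \cite{brk}.

\section{Robot Dynamics \& Reactive Navigation}
\label{sec.model}

In this section, we describe the environments, robots and controllers, and then state the main results. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

\subsection{Mazes and Their Total Turning}

A \emph{maze} is a finite connected subgraph $\Gamma$ of the unit grid on $\Z^2$ that has $|\Gamma|\geq1$ edges and contains the origin, which is the goal. Its free space is
\begin{equation}
\F:=\Gamma+(-\tfrac14,\tfrac14)^2 .
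\end{equation}
The boundary of $\F$ consists of disjoint simple closed polygons, called \emph{walls}. The \emph{cell} of a vertex is the open unit square centered at it.

\begin{definition}
\emph{(Total Turning of a Maze)} The turning of an arc of a wall is the sum of its signed corner angles. The total turning $\Theta(\Gamma)$ is the largest absolute turning of an arc that runs at most once around a wall.
\end{definition}

We always have $\Theta(\Gamma)\geq2\pi$. Street grids, staircases and combs have bounded total turning whatever their size, while a spiral with $n$ coils has total turning about $2\pi n$.

We use Hopf's theorem \cite{hopf}: a simple closed piecewise smooth curve without cusps has turning $\pm2\pi$. Closing an arc by a distant detour gives the following consequence.

\smallskip
\noindent(H) If a simple arc crosses a strip and stays inside it, then its turning is the difference of its end directions, both measured in $[-\frac\pi2,\frac\pi2]$ from the normal of the strip.

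\subsection{Robot Models and Disturbance Margin}

We consider a fully actuated robot with state $z=\pos$ and a kinematic unicycle with state $z=(\pos,\theta)$:
\begin{align}
\dot z&=u+w, && |u|\leq1, \label{eq.point}\\
\dot z&=(v\cos\theta,\,v\sin\theta,\,\omega)+w, && |v|,|\omega|\leq1. \label{eq.uni}
\end{align}
We put $k=1$ for \eqref{eq.point} and $k=2$ for \eqref{eq.uni}, so that $k$ is the dimension of the set of states over a cross-section of a corridor. The disturbance $w$ acts on all coordinates. Its size is
\begin{equation}
\|w\|:=\sup_{t\geq0}\int_t^{t+1}|w(\tau)|\,\mathrm{d}\tau ,
\end{equation}
which allows both a persistent drift and short bumps.

\begin{definition}
\emph{(Reactive Feedback)} A reactive feedback of range $R<\infty$ assigns to each maze a locally Lipschitz, time-invariant state feedback over $\F$ that respects the input bounds. Its value at $z$ must be the same for any two mazes that agree within distance $R$ of $\pos$.
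\end{definition}

Thus the controller may use exact global coordinates, and may even sense through walls within its range.

\begin{definition}
\emph{(Disturbance Margin)} A state is \emph{$\eps$-robust} if, for every $w$ with $\|w\|\leq\eps$, the closed-loop trajectory from it enters the goal cell in finite time without first touching a wall. The margin $\eps_k(\Theta)$ is the supremum of the $\eps\in(0,1]$ for which one reactive feedback has an $\eps$-robust state over every cell of every maze with $\Theta(\Gamma)\leq\Theta$.
\end{definition}

Asking for only one robust state per cell sets aside the topological obstructions of \cite{kr,smtt}. Our controllers achieve more than this.

\begin{theorem}\label{thm.margin}
\emph{(Robustness Limit)} Let $k\in\{1,2\}$.

(i) For every reactive feedback, of any finite range, and every $\eps\in(0,1]$, there is a maze with $\Theta(\Gamma)\leq C\eps^{-k}$ in which some cell has no $\eps$-robust state.

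(ii) For every $\Theta\geq2\pi$, there is a smooth reactive feedback of range $2$ with the following property. In every maze with $\Theta(\Gamma)\leq\Theta$, every cell carries a set of states of volume at least $c$ that are $c\,\Theta^{-1/k}$-robust and reach the goal cell within time $C\Theta|\Gamma|$.

Consequently, for all $\Theta\geq2\pi$,
\begin{equation}
\frac{c}{\Theta}\leq\eps_1(\Theta)\leq\frac{C}{\Theta},
\qquad
\frac{c}{\sqrt\Theta}\leq\eps_2(\Theta)\leq\frac{C}{\sqrt\Theta}.
\end{equation}
\end{theorem}
\seeapp{app.main}

In particular, no reactive feedback has a positive margin in all mazes, and a longer sensing range does not improve the order of the margin.

\subsection{Finite-State Navigation with Known Coordinates}

\begin{definition}
\emph{(Walker)} A walker with $K$ states and range $R<\infty$ stands on an edge of a maze in a state $q\in[K]:=\{1,\dots,K\}$. It either halts or moves to an adjacent edge in a new state. Its action is an arbitrary function of $q$, the coordinates of the edge, and the maze within distance $R$ of the edge's midpoint. It reaches the goal when it stands on an edge at the origin.
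\end{definition}

\begin{theorem}\label{thm.states}
\emph{(State Complexity)}

(i) For every walker with $K$ states, there is a maze with $\Theta(\Gamma)\leq CK$ and a dead end from which the walker never reaches the goal, whatever its initial state.

(ii) For every $\Theta\geq2\pi$, some walker with at most $C\Theta$ states reaches the goal from every edge of every maze with $\Theta(\Gamma)\leq\Theta$. Its initial state depends only on the coordinates of the edge.
\end{theorem}
\seeapp{app.main}

Hence $\log_2\Theta+O(1)$ bits are necessary and sufficient. A turning counter is, up to an additive constant in bits, the smallest possible memory for deterministic navigation.

\section{Total Turning and Navigation Traps}
\label{sec.trap}

In this section, we construct the traps. We first choose a corridor that merges as many states of the walker as possible. In a maze assembled from copies of this corridor, no further states can merge. We show that the walker then turns at each junction according to a fixed cyclic order, much like a wall follower. A suitable loop defeats each such behavior.

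\subsection{From Feedback to Position-Independent Walkers}

A small disturbance can round the robot's state each time the robot reaches a new cell boundary.

\begin{lemma}\label{lem.quant}
\emph{(Quantization)} For every reactive feedback and $\eps\in(0,1]$, there is a walker with at most $C\eps^{-k}$ states with the following property. If the walker cannot reach the goal from a dead end in any state, then the cell of that dead end has no $\eps$-robust state.
\end{lemma}
\seeapp{app.quant}

A \emph{diagram} is a finite connected plane graph with horizontal and vertical edges of arbitrary lengths. It may have dangling edges, called \emph{ports}. Its walls are those of a thin thickening.

A \emph{uniform rule} consists of a partial map
\[
T_D:D\times[K]\rightharpoonup D\times[K]
\]
for each nonempty set $D$ of compass directions. Suppose that a run enters a vertex with edge directions $D$ by the edge $a$ in state $q$. It then leaves by the edge and in the state given by $T_D(a,q)$, and it never leaves if this value is undefined.

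\begin{lemma}\label{lem.uniform}
\emph{(Uniform Behavior)} For every walker with $K$ states, there is a uniform rule on $[K]$ with the following property. Take any diagram with one port, which extends west of the rest of the diagram. It can be redrawn as a maze, by changing edge lengths and continuing the port to the goal with one bend, so that the walker follows the uniform rule until it leaves by the port.
\end{lemma}
\seeapp{app.uniform}

We fix this uniform rule for the rest of the section.

\subsection{Wires of Minimum Rank}

A \emph{wire} is a tree diagram inside a rectangle, with two horizontal ports at the same height that end on the west and east sides. By (H), both of its walls have zero turning from port to port. Its \emph{depth} is the largest absolute turning along a wall from the west port to any point. Its \emph{rank} is the number of states in which a west-to-east crossing can end, plus the number in which an east-to-west crossing can end.

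Let $r(d)\in\{0,\dots,2K\}$ be the minimum rank of a wire of depth at most $d$. This function is nonincreasing. Hence, for the absolute constant $C_0$ fixed in Appendix~\ref{app.passage}, there is a $d$ with
\begin{equation}\label{eq.plateau}
0\leq d\leq2KC_0,\qquad r(d)=r(d+C_0)=:r .
\end{equation}
Fix a wire $e$ of rank $r$ and depth at most $d$. Let $Q_E$ and $Q_W$ be the sets of final states of its eastbound and westbound crossings. We call the elements of their disjoint union $Q$ \emph{lanes}, so that $|Q|=r$.

We build networks from the following parts.
\begin{itemize}
\item A \emph{link} is a horizontal segment containing a small copy of $e$, translated and scaled but never rotated.
\item A \emph{fork} is a T-junction followed by two bends. It joins one link on its west, the \emph{stem}, to two links on its east, the \emph{branches}. A \emph{merge} is its mirror image. Forks and merges are called \emph{junctions}.
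\item A \emph{cap} is a dead end at either end of a link.
\end{itemize}
We observe a run only when it completes a crossing of a link, and record its lane. After a crossing toward a junction or cap, the next crossing, if any, leads away from that part. It is determined by the part, the incoming link and the lane, independently of the rest of the network.

A \emph{letter} is a junction with one capped branch, its \emph{side link}. There are four letters, each with one remaining link on the west and one on the east. A \emph{word} is a row of letters in which neighbors share a link. The \emph{leaves} of a word are its two end links and its side links. A run \emph{visits} a leaf when it crosses it outward.

\begin{lemma}\label{lem.passage}
\emph{(Passage)} In a nonempty word, leave any two leaves $a,b$ open and cap the others. Every run that enters by $a$ in a lane visits $b$ before it visits $a$. This defines a bijection from the inward lanes of $a$ to the outward lanes of $b$.
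\end{lemma}
\seeapp{app.passage}

\begin{lemma}\label{lem.tour}
\emph{(Tours)} Junctions and caps map their incoming lanes bijectively to their outgoing lanes. In a nonempty word with all leaves capped, every run in lanes is periodic, and between consecutive visits to one leaf it visits every other leaf exactly once.
\end{lemma}
\seeapp{app.tour}

\subsection{A Conserved Quantity}

By Lemma~\ref{lem.passage}, each lane $q\in Q$ on the west link of a word $g$ belongs to exactly one passage through $g$, eastbound or westbound. Write $q\cdot g$ for the lane of this passage on the east link. No letter reverses a passage, so $q\cdot(gg')=(q\cdot g)\cdot g'$. The words therefore induce a finite group $G$ of permutations of $Q$. Call a word \emph{neutral} if it induces the identity.

For $q\in Q_E$, let $S_g(q)$ be the set of side links that its passage through $g$ visits. For $q\in Q_W$, let $S_g(q)$ be the set of side links that its passage does not visit.

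\begin{definition}
\emph{(Sheets)} Two lanes $q,q'\in Q$ lie in the same \emph{sheet} if $S_g(q)=S_g(q')$ for every neutral word $g$.
\end{definition}

A \emph{labeling} of a network assigns an element of $G$ to every link, subject to one condition. For each west link and east link of a junction, the east label is the west label times the letter that connects these two links. A lane $q$ on a link with label $g$ \emph{belongs to} the sheet containing $q\cdot g^{-1}$.

\begin{lemma}\label{lem.sheet}
\emph{(Conservation of Sheets)} In a labeled network, all lanes of a run belong to the same sheet. For each sheet and each junction, there is a cyclic order of the three links such that every run in this sheet leaves by the link following the one by which it came. This order depends only on the sheet, the type of junction and the label of its stem.
\end{lemma}
\seeapp{app.sheet}

We can now stop the sheets one at a time, using the loop in Fig.~\ref{fig.loop}.

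\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.85,thick,font=\footnotesize]
\draw (0,0)--(1,0) (1,-1)--(1,1)--(2.5,1)
 (2.5,0.3)--(2.5,1.7)--(7,1.7)--(7,-1)--(1,-1)
 (7,0.3)--(8,0.3) (8,0.15)--(8,0.45);
\draw[->] (2.5,0.3)--(4,0.3) node[right]{next loop};
\node[above] at (0.3,0){to goal};
\node[right] at (1,0){$F$};
\node[right] at (2.5,1){$F'$};
\node[above] at (1.7,1){$1$};
\node[above] at (1.7,-1){$2$};
\node[above] at (3.2,1.7){$1'$};
\node[below] at (3.2,0.3){$2'$};
\node[draw,fill=white] at (5.2,1.7){word};
\node[draw,fill=white] at (5.2,-1){word};
\node[above] at (8,0.45){cap};
\end{tikzpicture}
\caption{The loop for one sheet. A run in this sheet that arrives by link $2'$ follows $1$, $2$ and $1'$, and leaves by $2'$ again. Depending on the sheet, the two branches of either fork may be exchanged.}
\label{fig.loop}
\end{figure}

\begin{proposition}\label{prop.trap}
\emph{(Trap)} For every uniform rule on $[K]$, there is a diagram with total turning at most $CK$, one port extending west of the rest, and a dead end from which no run leaves by the port.
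\end{proposition}
\seeapp{app.trap}

\section{Robust Reactive Navigation Control}
\label{sec.control}

In this section, we attain the limits of Section~\ref{sec.trap}. We describe a wall-following rule with a counter, represent the counter by separated tracks in the state space, and stabilize these tracks by smooth feedback.

\subsection{Counting the Total Turning}

Place nine equally spaced cross-sections over the middle third of each edge. A \emph{station} is a cross-section together with a direction of travel. Following the wall on the right leads from a station $p$ to the next station $p^+$. This step has an increment $\delta(p)$, defined as follows.
\begin{itemize}
\item For a step through a vertex, $\delta\in\{-1,0,1,2\}$ is the turning of the wall in left quarter turns.
\item For a step within an edge crossed by the eastward ray from $o:=(\frac12,\frac12)$, $\delta=-1$ northbound and $\delta=1$ southbound.
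\item For any other step, $\delta=0$.
\end{itemize}
Crossing the ray thus counts as two full turns. This correction directs the rule to the goal instead of the outer wall.

Give the first station of an edge the \emph{phase} $0,1,2,3\in\Z/4\Z$ when the edge is traveled west, south, east or north, respectively. Add $\delta$ to the phase at each step. This is consistent because $8\equiv0$. The station $\bar p$ opposite to $p$, on the same cross-section, has the phase of $p$ plus $2$.

Fix a large integer $K$. A \emph{node} is a pair $(p,n)$, where $n\in\{0,\dots,K\}$ is congruent to the phase of $p$. Its successor is
\begin{equation}\label{eq.rule}
(p,n)\mapsto
\begin{cases}
(p^+,\,n+\delta(p)), & n>0,\\
(\bar p,\,2), & n=0 .
\end{cases}
\end{equation}
The second case is a left U-turn to the opposite wall. Since $\delta\geq-1$, a successor exists unless the counter would exceed $K$.

\subsection{Storing the Counter in the Robot Pose}

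Take the boundary of $\Gamma+[-\frac18,\frac18]^2$ and round its corners with a fixed small smooth template. This gives one guide curve along each wall. Let $y$ be the offset from the guide toward the center of the corridor, with $|y|\leq\rho$ for a small absolute constant $\rho$. Parametrize the guide smoothly by $s$, using fixed templates, so that the stations lie at the integers.

Along a step, interpolate the counter by $n(s)=n+\delta\beta(s)$ for $0\leq s\leq1$. Here $\beta$ is a fixed smooth monotone function that equals $0$ near $0$ and $1$ near $1$. Define the decreasing function
\begin{equation}
a(n):=\tfrac{\rho}{3}\bigl(2^{-n}+2-n/K\bigr).
\end{equation}
The \emph{track} of the step is
\begin{align}
y&=a(n(s)) && (k=1),\label{eq.track1}\\
y&=a(n(s))\cos\Bigl(2\pi Ns+\frac{\varphi(n(s))}{\sqrt K}\Bigr) && (k=2),\label{eq.track2}
\end{align}
where $N$ is a large fixed integer and $\varphi$ is a fixed smooth function with $\varphi=0$ on $[0,2]$ and $\varphi(n)=n$ for $n\geq3$. The fully actuated robot stores the counter in its distance to the wall. The unicycle weaves, and stores about $\sqrt K$ values in the amplitude and about $\sqrt K$ values in the phase of the weave.

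The track of a U-turn is a convex arc from $y=a(0)$ on one side of the corridor to $y=a(2)$ on the other. It stays well inside the zone around the cross-section where all counters are constant, and it starts parallel to the guide. For $k=1$, it arrives at an angle of $\pi/4$. For $k=2$, it is a narrow half-ellipse and arrives parallel to the guide.

For $k=2$, we regard tracks as curves in the state space, with $\theta$ equal to the tangent direction.

\begin{lemma}\label{lem.sep}
\emph{(Track Separation)} There are absolute constants $N$ and $b$ such that the following hold with $h=cK^{-1/k}$.

(a) In the plane, each track has length in $[1/b,b]$, its curvature and the derivative of its curvature are bounded by $b$, and each chord is at least $1/b$ times its arc.

(b) For states $z,z'$ on different tracks, either $|z-z'|\geq h$, or the tracks have a common endpoint $z_0$ and
\[
|z-z'|\geq\bigl(|z-z_0|+|z'-z_0|\bigr)/b .
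\]
\end{lemma}
\seeapp{app.sep}

\begin{proposition}\label{prop.count}
\emph{(Convergence of the Counting Rule)} Let $K\geq C\,\Theta(\Gamma)$. From any node with $n\leq K/2$, the rule \eqref{eq.rule} makes a step through the goal vertex without first repeating a node or exceeding $K$.
\end{proposition}
\seeapp{app.count}

\subsection{Smooth Track-Following Feedback}

\begin{proposition}\label{prop.follow}
\emph{(Robust Track Following)} There is a smooth reactive feedback of range $2$ with the following property. Let $\|w\|\leq ch$, and let the robot start within $ch$ of the middle third of a track. Then it follows this track and its successors, as long as they exist, at distance at most $h$, and it spends time at most $C$ on each.
\end{proposition}
\seeapp{app.follow}

\section{Conclusions}
\label{sec.end}

In this paper, we show that the total turning of the walls determines the worst-case difficulty of local navigation in planar grid mazes. A deterministic walker needs order $\Theta$ states even if it knows its coordinates. For reactive feedback, this leads to optimal disturbance margins of order $1/\Theta$ for a fully actuated robot and $1/\sqrt\Theta$ for a unicycle. The advantage of the unicycle comes from its extra state variable, which it can exploit up to a constant factor despite its nonholonomic constraint.

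The results have three main limitations. The disturbances are adversarial, so random noise may behave differently. The traps come from Ramsey's theorem and can be extremely large, so the optimal margin as a function of maze size remains open. Finally, our controllers need a bound on the total turning and are guaranteed to succeed from a fixed fraction of the states over each cell. Enlarging that fraction and treating curved walls are natural next steps.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem.quant}}\label{app.quant}

\begin{proof}
Call the cross-section of $\F$ at the midpoint of an edge its gate. The states over a gate form an interval if $k=1$, and an interval times a circle if $k=2$. Choose $K\leq C\eps^{-k}$ of these states as markers, so that every state over the gate is within $\eps/8$ of a marker.

Define the walker as follows. Start the undisturbed closed loop at a marker and wait until it meets a different gate. Then move to the edge of that gate, in the state given by a nearest marker, with ties broken in a fixed way. Halt if the robot first touches a wall or never meets another gate. Until then, the robot stays in the two cells at the ends of the original edge. Hence the walker has range $R+2$.

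A disturbance can realize each rounding exactly. For a time $\eps/16$, let $w$ cancel the feedback and move the state at constant velocity, over the gate, to the marker. The integral of $|w|$ over this pulse is at most $\eps/8+\sqrt2\,\eps/16<\eps/4$. Distinct gates are more than $1/3$ apart and the robot's speed is at most $1$. So a unit time window meets at most four pulses, and $\|w\|\leq\eps$.

From any state over the dead-end cell, let the robot move undisturbed until it meets the gate of that cell, round its state, and continue as above. The robot then either touches a wall or never enters the goal cell.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.uniform}}\label{app.uniform}

\begin{proof}
Fix an odd integer $L>2R+2$, and consider grid graphs magnified by $L$. The block at $p\in\Z^2$ is the square of side $L$ centered at $Lp$. Let $D$ be the set of directions of the corridors at $Lp$. The boundary of the block crosses one edge for each direction in $D$. From the edges that meet the block, the walker sees only these corridors.

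Its motion from a boundary edge until it next stands on a boundary edge is therefore a partial map $T_{p,D}$ on $D\times[K]$. If its first move leads out of the block, let $T_{p,D}$ return its argument. With this convention, passing each output to the neighboring block reproduces the motion of the walker.

Take positive integers $i<i'$ and $j<j'$. Form a tile from the block $(i,j)$ with directions $D$. If $D$ contains east, add the straight blocks $(i+1,j),\dots,(i'-1,j)$. If $D$ contains north, add the straight blocks $(i,j+1),\dots,(i,j'-1)$. This tile again induces a partial map on $D\times[K]$. Color the pair $(\{i,i'\},\{j,j'\})$ by the list of these maps over all $D$. There are finitely many colors.

The product Ramsey theorem \cite[Sec.~5.1]{grs} states that, for any such finite coloring and any $m$, there are $m$-element sets $X,Y$ for which all pairs with $i,i'\in X$ and $j,j'\in Y$ have the same color. Some color occurs for arbitrarily large $m$. Let this color be the uniform rule.

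Given a diagram, take $m$ large. Map the horizontal and vertical coordinates of its vertices increasingly into $X\setminus\{\max X\}$ and $Y\setminus\{\max Y\}$. This changes only edge lengths and creates no crossings. Each vertex, together with its east and north edges, is now a tile that acts by $T_D$. Continue the port west to the vertical axis and then south to the origin, and magnify by $L$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.passage}}\label{app.passage}

\begin{proof}
We first bound the turning of a network whose links are plain segments. Follow the walls, keeping them on the right. Assign the angle $0$ to the eastbound side of each link and $\pi$ to the westbound side. The turning from one link side to the next equals the difference of these angles, with two exceptions:
\begin{itemize}
\item around the wedge between the two branches of a merge, it is smaller by $2\pi$;
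\item at a cap on the west end of a link, it is larger by $2\pi$.
\end{itemize}
If a branch of a merge is capped, then the two exceptions are consecutive and cancel.

Draw the letters of the word in disjoint vertical strips. Continue the western of the two open leaves to the west side of a surrounding rectangle, and the other to the east side at the same height. A side link is first continued vertically, away from the word. This takes a bounded number of bends and leaves a bounded number of uncanceled exceptions. With plain links, we thus obtain a wire whose depth is at most an absolute constant $C_0$. Both walls of $e$ have zero net turning. So after the copies of $e$ are inserted, the depth is at most $d+C_0$. By \eqref{eq.plateau}, the rank is at least $r$.

Let $I_a,O_a$ be the inward and outward lanes of $a$, and define $I_b,O_b$ likewise. Let $m_{ab}$ count the lanes in $O_b$ that are reached from $I_a$ with no earlier visit to $a$ or $b$, and define $m_{ba}$ symmetrically.

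Consider a crossing of the whole wire from the side of $a$ to the side of $b$. Its first visit to $b$ is preceded by a last inward crossing of $a$. So the lane of this visit is one of the $m_{ab}$ lanes, and it determines the final state. The same holds in the other direction. Hence $m_{ab}+m_{ba}\geq r$. On the other hand,
\[
m_{ab}\leq\min(|I_a|,|O_b|),\qquad m_{ba}\leq\min(|I_b|,|O_a|),
\]
and $|I_a|+|O_a|=|I_b|+|O_b|=r$. It follows that $m_{ab}=|I_a|=|O_b|$. Thus the partial map from $I_a$ to $O_b$ is everywhere defined and bijective.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.tour}}\label{app.tour}

\begin{proof}
Applying Lemma~\ref{lem.passage} to the two branches of a fork gives $|Q_E|=|Q_W|$.

Consider one junction. By Lemma~\ref{lem.passage}, each incoming lane has an outgoing lane on a different link. Given two distinct incoming lanes, open two links that include theirs and cap the third. Their runs cannot merge, since they end on different links or in different lanes. So the junction is injective, and hence bijective.

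Each outward lane of the capped link is therefore reached directly from an incoming lane of an open link. These runs are complete passages and do not merge. So the cap is everywhere defined and injective, and hence bijective. This covers caps at both ends of a link.

In a fully capped word, the dynamics is thus a permutation of finitely many pairs of a link and a lane. By Lemma~\ref{lem.passage}, there is a visit to $b$ between any two visits to $a$, and a visit to $a$ between any two visits to $b$. So the visits to $a$ and $b$ alternate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.sheet}}\label{app.sheet}

\begin{proof}
Write $q\sim q'$ for lanes in the same sheet.

\emph{Caps preserve sheets.} Let a cap on the east end of a link map $q\in Q_E$ to $q'\in Q_W$. Put this cap at the east end of a neutral word $g$. A run entering from the west in lane $q$ reaches the cap in lane $q$ and returns through $g$ in lane $q'$. By Lemma~\ref{lem.tour}, the two passages visit complementary sets of side links. Hence $S_g(q)=S_g(q')$ and $q\sim q'$. The argument for the other cap is the mirror image.

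\emph{Words permute sheets.} Let $q\sim q'$ and let $g$ be any word. Some power $\bar g$ of $g$ induces its inverse. For every neutral word $f$, the word $gf\bar g$ is neutral. Restricting the equality $S_{gf\bar g}(q)=S_{gf\bar g}(q')$ to the first two factors gives
\begin{equation}\label{eq.restrict}
S_g(q)=S_g(q'),\qquad S_f(q\cdot g)=S_f(q'\cdot g).
\end{equation}
So $q\cdot g\sim q'\cdot g$, and $G$ permutes the sheets.

\emph{Junctions.} Consider a fork with stem $0$ and branches $1,2$. Let $P_i$ be the letter that connects link $0$ with link $i$. To examine a given incoming lane, cap all three links. By Lemma~\ref{lem.tour}, the lane lies on a tour that starts and ends on link $0$. Suppose that this tour visits link $1$ first. Its lanes are
\[
q_0\to q_1\to q_1'\to q_2\to q_2'\to q_0',
\]
where subscripts denote links and primes denote westbound lanes. By the definition of the action,
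\[
q_1=q_0\cdot P_1,\qquad q_2=q_0\cdot P_2,\qquad q_2'=q_0'\cdot P_2 .
\]
Since caps preserve sheets, $q_1'\sim q_1$ and $q_2'\sim q_2$. Since $P_2$ permutes sheets, $q_0'\sim q_0$. By the labeling condition, all six lanes belong to the same sheet. The case where link $2$ comes first is symmetric.

The tour visits link $1$ first exactly when the passage of $q_0$ through $P_2$ visits the side link. By \eqref{eq.restrict}, this depends only on the sheet containing $q_0$. That sheet is determined by the sheet to which the run belongs and by the label of the stem. This proves both claims for forks. The argument for merges is the mirror image.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.trap}}\label{app.trap}

\begin{proof}
If $r=0$, a single link with a cap on its east end suffices. Otherwise, start with one link whose west end is the port, and label it with the identity. For each sheet $\sigma$ in turn, attach the following loop to the east end of the current link, as in Fig.~\ref{fig.loop}.

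Attach a fork $F$ whose stem is the current link. Name its branches so that the cyclic order for $\sigma$ is $(\text{stem},1,2)$. Attach a second fork $F'$ with stem $1$, and name its branches so that the cyclic order for $\sigma$ is $(1,1',2')$. Continue $1'$ and $2$ by words to the two branches of a merge, and cap the stem of this merge. Every element of $G$ is induced by a word. So the two words can be chosen to make the labeling condition hold around the loop.

The link $2'$ becomes the current link. The next loop is drawn small enough to fit beside its east end. After the last sheet, cap the current link. This cap is the required dead end.

A run from the dead end must first cross the last link. From then on, it belongs to a fixed sheet $\sigma$, by Lemma~\ref{lem.sheet}. Whenever it enters the loop of $\sigma$ by the link $2'$, the cyclic order at $F'$ sends it west along $1$. The cyclic order at $F$ then sends it east along $2$. It passes through one word, the capped merge and the other word, by Lemma~\ref{lem.passage}. It arrives at $F'$ along $1'$ and leaves by $2'$. Hence it never crosses the stem of $F$, which separates the dead end from the port.

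It remains to bound the turning. We use the angles from Appendix~\ref{app.passage}. Within the words, the exceptions cancel in consecutive pairs. The only other exception is the wedge of the closing merge of each loop. These wedges lie on different walls, since each lies on the face immediately inside its own loop. So with plain links, the turning along every arc is bounded by an absolute constant. Inserting the copies of $e$ adds at most $2d$, because only the copies at the two ends of an arc contribute. By \eqref{eq.plateau}, the total turning is at most $CK$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem.sep}}\label{app.sep}

\begin{proof}
For fixed $N$, the functions in \eqref{eq.track1} and \eqref{eq.track2} have derivatives bounded uniformly in $K$. The guides come from finitely many templates, and the U-turns from a compact family. This proves (a).

For (b), consider two tracks over the same point $s$ of a guide. Their counters satisfy $n'\geq n+4$, so
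\begin{equation}\label{eq.gap}
a(n)-a(n')\geq c\bigl(2^{-n}+(n'-n)/K\bigr).
\end{equation}
For $k=1$, this is a separation of at least $c/K$.

For $k=2$, put $\zeta(n):=a(n)e^{i\varphi(n)/\sqrt K}$. We claim that
\begin{equation}\label{eq.spiral}
|\zeta(n)-\zeta(n')|\geq c\bigl(2^{-n}+K^{-1/2}\bigr).
\end{equation}
This follows from \eqref{eq.gap} if $n\leq3$ or $n'-n\geq\sqrt K$. Otherwise the arguments of the two numbers differ by an angle in $[4/\sqrt K,1]$, and their moduli are at least $\rho/3$. Their distance is then at least $c/\sqrt K$, which together with \eqref{eq.gap} gives \eqref{eq.spiral}.

Both $|\zeta'(n)|$ and $|\zeta'(n')|$ are at most $C(2^{-n}+K^{-1/2})$. Differentiating \eqref{eq.track2} gives
\[
y-\frac{i}{2\pi N}\frac{\mathrm{d}y}{\mathrm{d}s}
=\zeta(n(s))\,e^{2\pi iNs}+O\bigl(|\zeta'(n(s))|/N\bigr).
\]
For a large absolute $N$, the error terms for the two tracks add up to at most half of the right side of \eqref{eq.spiral}. So the tracks are $c/\sqrt K$ apart in $(y,\mathrm{d}y/\mathrm{d}s)$.

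The coordinates $(s,y)$ for $k=1$, and $(s,y,\mathrm{d}y/\mathrm{d}s)$ for $k=2$, are uniformly bi-Lipschitz near the tracks. In these coordinates, the tracks are graphs over $s$ with bounded slope. Separation at equal $s$ therefore implies separation in the state space. The same argument applies across a station, where the counters are constant. Tracks that continue one another join into one such graph and satisfy the second alternative of (b).

Finally, consider a U-turn. In its zone, all tracks that do not share an endpoint with it have $y\leq a(4)$ on the first side and $y\leq a(6)$ on the second. By \eqref{eq.gap}, they stay a constant distance away. Each remaining track meets it only at a common endpoint, where it either continues the U-turn, is continued by it, or arrives together with it. In the last case, the two curves form a fixed positive angle in the state space. For $k=1$, this holds by construction. For $k=2$, the U-turn curves left, while the other track is at a crest and curves right. By compactness, (b) holds for these pairs as well.
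\end{proof}

\subsection{Proof of Proposition~\ref{prop.count}}\label{app.count}

\begin{proof}
\emph{No node repeats.} Suppose that \eqref{eq.rule} has a cycle, and draw it with the tracks for $k=1$. By Lemma~\ref{lem.sep}, it is a simple closed curve. Its turning is therefore $\pm4$ quarter turns.

Each step through a vertex and each U-turn changes the counter by its turning. The steps in edges crossed by the ray contribute a multiple of $8$ in total, since the cycle either crosses such an edge completely or returns without a net contribution. The net change of the counter is thus $4$ modulo $8$. But it must be zero around a cycle, which is a contradiction.

\emph{The counter stays bounded.} We first show that a simple arc of a wall sweeps an angle of at most $\Theta(\Gamma)+\pi$ about $o$. Map the arc by a continuous branch of the complex logarithm centered at $o$. If the swept angle is $\Delta$, the image contains a simple subarc that crosses a strip of width $|\Delta|$. By (H), this subarc has turning at most $\pi$ in absolute value. By conformality, its preimage has the same turning plus $\Delta$. Hence $|\Delta|\leq\Theta(\Gamma)+\pi$.

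The signed number of crossings of the ray differs from $\Delta/2\pi$ by at most $1$. So the increments along at most one lap of any wall sum to at most $B:=C\,\Theta(\Gamma)$.

Let $W_0$ be the wall of the component of the complement of $\F$ that contains $o$. It passes through $(\frac14,\frac14)$, so a full lap of $W_0$ includes a step through the goal vertex. Every other wall has increment $-4$ per lap:
\begin{itemize}
\item an inner wall other than $W_0$ is followed clockwise and does not surround $o$;
\item the outer wall, if it is not $W_0$, is followed counterclockwise and surrounds $o$, which gives $4-8$.
\end{itemize}
Until the goal vertex is passed, the counter therefore exceeds its value at the start, or after the last U-turn, by at most $B$. For $K\geq2B+4$, it never exceeds $K$. There are finitely many nodes and none repeats, so the goal vertex is passed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.follow}}\label{app.follow}

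\begin{proof}
Lemma~\ref{lem.sep} remains true when $h$ is decreased by a constant factor. Below, $A$, $A_0$ and $A_1$ depend only on $b$. We write $\eps$ for the bound on $\|w\|$.

\emph{One track.} Extend track $i$, of length $L_i$, slightly beyond its ends. Near it, let $s_i$ be the arc length of the nearest point, $\xi$ the lateral offset, and $\psi$ the heading error. Let $\kappa$, $\mathrm{t}$ and $\mathrm{n}$ be the curvature, tangent and normal of the track. Put $E_i=|\xi|$ for $k=1$ and $E_i=|(\xi,\psi)|$ for $k=2$. For a gain $\lambda\geq1$ and a small speed $\nu$ depending only on $b$, define the law $u_i$ by
\begin{align*}
u&=\nu\bigl((1-\kappa\xi)\,\mathrm{t}-\lambda\xi\,\mathrm{n}\bigr) &&(k=1),\\
v&=\nu\frac{1-\kappa\xi}{\cos\psi},\quad
\omega=\nu(\kappa-\lambda^2\xi-2\lambda\psi) &&(k=2).
\end{align*}
Without disturbance, $\dot s_i=\nu$. For $k=1$, we have $\dot\xi=-\nu\lambda\xi$. For $k=2$, we have
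\[
\dot\xi=\nu(1-\kappa\xi)\tan\psi,\qquad
\dot\psi=-\nu(\lambda^2\xi+2\lambda\psi).
\]
In the variables $(\lambda\xi,\psi)$, the linear part is $\nu\lambda$ times a fixed matrix with double eigenvalue $-1$. Take $h$ small in terms of $\lambda$. As long as $E_i\leq h$, the input bounds hold, and a quadratic Lyapunov function gives
\begin{align}
E_i(t)&\leq A\lambda e^{-\nu\lambda t/2}E_i(0)+A_\lambda\eps,\label{eq.iss}\\
|s_i(t)-s_i(0)-\nu t|&\leq A\eps(1+t),\label{eq.progress}
\end{align}
where $A_\lambda$ depends on $b$ and $\lambda$. Here we used $\int_0^te^{-\gamma(t-\tau)}|w(\tau)|\,\mathrm{d}\tau\leq\eps/(1-e^{-\gamma})$.

\emph{The feedback.} Let $\eta$ be a small multiple of $h$. Define the funnel $U_i$ by $0\leq s_i\leq L_i-\eta$ and
\[
E_i\leq
\begin{cases}
h/4, & s_i\leq L_i/2,\\
\eta/(4b), & s_i>L_i/2 .
\end{cases}
\]
The funnels are pairwise disjoint. By Lemma~\ref{lem.sep}(b), two of them could meet only near a common endpoint of their tracks. If both tracks end there, the relevant points on them are at least $\eta/b$ apart, which exceeds the sum of the funnel radii. If track $j$ continues track $i$, their directions differ by at most $\pi/4$. So near the endpoint, $s_j<0$ on $U_i$ while $s_j\geq0$ on $U_j$.

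Let $B_j$ be the ball of radius $A_0\eta$ about the start of track $j$. Choose smooth cutoffs $\mu_i$ with disjoint supports and $\mu_i=1$ on $U_i$. Choose smooth cutoffs $\chi_j$ with disjoint supports and $\chi_j=1$ on $B_j$. Take the feedback
\[
\sum_i\mu_iu_i+\Bigl(1-\sum_i\mu_i\Bigr)\sum_j\chi_ju_j .
\]
It is smooth and respects the input bounds. Up to translation there are finitely many local track configurations, so each cutoff can be chosen to depend only on its own track. The feedback therefore has range $2$.

\emph{Passing to the next track.} On $B_j$, the feedback is a convex combination of the laws of the tracks that meet at its center. Each of these laws has speed at most $A\nu$ and increases $s_j$ at a rate of at least $\nu/2$.

Suppose that the robot reaches the end of $U_i$, and that $j$ is the successor of $i$. If $\eps$ is a small multiple of $\eta$, the robot reaches $s_j=\eta$ within time $O(\eta/\nu)$, having moved a distance $O(\eta)$. These constants do not depend on $\lambda$. For a suitable $A_0$, it thus stays in $B_j$ and arrives with $E_j\leq A_1\eta$.

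\emph{Choice of constants.} First choose $\lambda$ so that
\[
A\lambda e^{-\lambda/(8b)}A_1\leq1/(16b).
\]
Next choose $h$ small as above, and then $\eta/h$ so that $A\lambda A_1\eta\leq h/8$. Finally, choose $\eps/\eta$ so that $A_\lambda\eps\leq\eta/(16b)$ and so that, by \eqref{eq.progress}, the coordinate $s_j$ never falls back by $\eta/2$. All these choices are absolute.

By \eqref{eq.progress}, reaching $s_j=L_j/2$ takes a time $t$ with $\nu t\geq1/(4b)$. So \eqref{eq.iss} gives $E_j<h/4$ on the first half of the track and $E_j<\eta/(4b)$ on the second. The robot therefore stays in $U_j$ until it reaches its end, which takes time at most $C$. The claim for successors follows by induction.

If the robot starts near the middle third of track $i$ with $E_i\leq\eta/(16bA\lambda)$, then \eqref{eq.iss} likewise keeps it in $U_i$ until the end.
\end{proof}

\subsection{Proof of Theorems~\ref{thm.margin} and~\ref{thm.states}}\label{app.main}

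\begin{proof}
Apply Proposition~\ref{prop.trap} to the uniform rule of Lemma~\ref{lem.uniform}, and redraw the resulting diagram as in that lemma. The corridor to the goal adds a bounded amount of turning. This proves Theorem~\ref{thm.states}(i). Theorem~\ref{thm.margin}(i) then follows from Lemma~\ref{lem.quant}.

For the converse statements, take $K=\lceil C\Theta\rceil$ as in Proposition~\ref{prop.count}. Let a walker store a direction and a counter at the middle cross-section of its edge. To move, it applies \eqref{eq.rule} until it reaches the middle cross-section of another edge. It starts in a fixed direction along its edge, with the smallest counter of the correct phase. This walker has $2(K+1)$ states and reaches the goal by Proposition~\ref{prop.count}. This proves Theorem~\ref{thm.states}(ii).

Finally, use the feedback of Proposition~\ref{prop.follow}, with $h=cK^{-1/k}$. The tracks stay a constant distance from the walls, and a track through the goal vertex lies well inside the goal cell. By Propositions~\ref{prop.count} and~\ref{prop.follow}, every state within $ch$ of the middle third of a track with initial counter at most $K/2$ is $ch$-robust. Each cell contains at least $cK$ such tracks. Their neighborhoods are disjoint and each has volume at least $ch^k$, so together they have volume at least $c$. No track is used twice, and there are at most $CK|\Gamma|$ tracks. This gives the time bound and proves Theorem~\ref{thm.margin}(ii).
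\end{proof}

\end{document}
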